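# Learning the Loss: You Pay for the Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper canonical loss is determined by its link. One can therefore learn a loss along with a linear classifier by fitting a link whose slope lies between two bounds $n$ and $N$, as the SLIsotron and the BregmanTron do. For the best fit in this family, standard arguments bound the error of the classifier by $m^{-1/3}$ on $m$ examples and give no limit law.

We determine the limit law when Bayes rule lies strictly inside the family. The classifier converges at rate $m^{-1/2}$ and is asymptotically normal, but it is never efficient, even when it is the maximum likelihood estimator. Its covariance has an extra term weighted by $(N-u_*')(u_*'-n)$, where $u_*$ is the true link. The cause is that the curvature of the learned loss alternates between $n$ and $N$, although the loss itself converges at the parametric rate. For the square loss with $n=0$ and $N$ growing as a small power of $m$, the exact rate is $\sqrt{N/m}$. The price is avoided by matching mean operators, and by transferring the learned canonical loss to a much smaller task.

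## 1 Introduction

Logistic regression commits to a link, and hence to a loss, before seeing any data. Kalai and Sastry (2009) showed that the link can be learned with the classifier, and Kakade et al. (2011) added a Lipschitz bound on it. Nock and Menon (2020) observed that fitting the link amounts to learning a proper canonical loss. Their BregmanTron searches among links with slopes in an interval $[n,N]$ chosen by the user.

Their analysis concerns the training loss. They leave aside generalization and the approximation of Bayes rule. They also ask how different near-optimal pairs of a link and a classifier can be, and whether a learned loss can serve in another domain. Behind these questions lies a more basic one: what does the best pair in the search space learn?

Parametric statistics suggests an answer:

> *A constraint that the truth satisfies with room to spare has no asymptotic effect.*

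One would then expect the slope bounds to disappear from the limit, and maximum likelihood to be efficient. Both expectations are false.

**Our main result** (Theorem 1) is the limit law of the classifier learned jointly with the link, for any smooth strictly proper loss. Its covariance is the classical one plus a positive definite term that grows linearly with $N$. We also describe the learned loss (Theorem 2) and prove that it transfers (Corollary 3). Finally, we show that matching mean operators, the stationarity condition of the algorithms above, avoids the extra term (Theorem 4). It can beat the global minimizer by a polynomial factor.

**Our main technical contribution** is a quadratic expansion of the training loss, profiled over the link, in a situation where the derivative of the fitted link does not converge. We obtain it by showing that an upper bound on a variance is saturated. The proofs are in the appendix.

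## 2 Definitions and notations

The sample $S$ consists of $m$ i.i.d. examples $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, with $d\ge2$ fixed. We write $\eta(x)=\Pr[y=1\mid x]$ for Bayes rule, $P$ and $P_m$ for population and sample averages, and $\rightsquigarrow$ for convergence in law as $m\to\infty$.

▷ **Losses.** We use the integral form of a proper loss (Shuford et al., 1966; Reid and Williamson, 2010),
$$\ell(y,p)=\int_y^p(q-y)\,\omega(q)\,dq. \tag{1}$$
The weight $\omega$ is positive and locally Lipschitz on $(0,1)$, and $\ell$ is finite for $0<p<1$. The square loss has $\omega=1$. The log loss has $\omega(q)=1/(q(1-q))$.

▷ **Links.** For $0\le n<N$, let $\mathcal U_{n,N}$ be the set of functions $u:\mathbb R\to\mathbb R$ such that
$$n(z'-z)\le u(z')-u(z)\le N(z'-z)\qquad\text{for all }z\le z'.$$
The *canonical loss* of a link $u$ is $(y,z)\mapsto U(z)-yz$, where $U'=u$. It is convex in $z$, with curvature $u'$.

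▷ **Learning.** Let $L(u,w)=\sum_i\ell(y_i,u(w^\top x_i))$. We study any measurable choice of
$$(\hat u,\hat w)\in\arg\min\{L(u,w):\ u\in\mathcal U_{n,N},\ \|w\|=1,\ u(w^\top x_i)\in[0,1]\ \forall i\}. \tag{2}$$
Fitted links are interpolated linearly between the sample scores and extended with slope $n$. The constraints on the fitted values are those of Step 3 of the BregmanTron. When $n=0$, the model is that of the SLIsotron: $1$-Lipschitz links and classifiers of norm at most $N$.

▷ **Assumptions.**

- **(A1)** The density of $x$ is positive and Lipschitz on a compact convex body $\mathcal X$ in the unit ball, and zero elsewhere.
- **(A2)** $\eta(x)=u_*(Z)$, where $Z=w_*^\top x$ and $\|w_*\|=1$. On the range $[z_-,z_+]$ of $Z$, the link $u_*$ is continuously differentiable, $0<u_*<1$ and $n<u_*'<N$.

We extend $u_*$ to $\mathbb R$ by its tangents at $z_\pm$. We consider two regimes.

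- **(F)** The loss and the bounds $n,N$ are fixed.
- **(G)** The loss is the square loss, $n=0$, and $N\to\infty$ with $N\le m^{1/40}$.

Let $V$ be the projection of $x$ on $w_*^\perp$, and let $Q(t)=\operatorname{Cov}(V\mid Z=t)$. All matrices and their inverses act on $w_*^\perp$.

## 3 Related work

▷ **Learning the loss.** Kakade et al. (2011) bound the squared prediction error of some iterate of the SLIsotron by $\tilde O((d/m)^{1/3})$. Nock and Menon (2020) prove a descent inequality for the BregmanTron under a stability condition. Walder and Nock (2020) and Lam et al. (2023) develop Bayesian and multiclass versions. Gollakota et al. (2023) and Hu et al. (2025) obtain agnostic guarantees through omniprediction. These works do not address the limit law of the classifier.

▷ **Single-index models.** The efficiency bound for $w_*$ with an unknown link is $\mathcal I^{-1}$, where
$$\mathcal I=\mathbb E\Big[\frac{u_*'(Z)^2}{\eta(1-\eta)}\,Q(Z)\Big]$$
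(Cosslett, 1987). Efficient estimators are known with kernel smoothing (Klein and Spady, 1993) and with smoothness penalties (Murphy et al., 1999). The closest result to Theorem 1 is due to Kuchibhotla et al. (2023). They prove that least squares over *convex* Lipschitz links is asymptotically normal, and efficient under homoscedastic noise. In these settings the derivative of the fitted link converges, which fails for (2).

For monotone links without slope bounds, Cosslett (1983) proves consistency. Murphy et al. (1999) and Balabdaoui, Durot and Jankowski (2019) prove the upper bound $m^{-1/3}$; see also Balabdaoui and Groeneboom (2020). Their entropy arguments apply to (2), and we know of no better earlier bound for it.

▷ **Borrowed tools.** Theorem 4 is the slope-bounded counterpart of the score estimators of Groeneboom and Hendrickx (2018) and Balabdaoui, Groeneboom and Hendrickx (2019), and its proof follows their plan. Optimality conditions in terms of cumulative residuals appear in Kakade et al. (2011) and Nock and Menon (2020). We resample one example at a time in the manner of Efron and Stein (1981). Rapid alternation between extreme slopes is known in optimal control as chattering (Young, 1969).

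## 4 The price of learning the loss

▷ **The learned classifier.** With $u_*'$ and $Q$ evaluated at $Z$, define
$$\begin{aligned}
H&=\mathbb E\big[\omega(\eta)\,u_*'^2\,Q\big],\\
\Sigma&=\mathbb E\big[\omega(\eta)^2\,\eta(1-\eta)\,u_*'^2\,Q\big],\\
\Pi&=\mathbb E\big[\omega(\eta)^2\,\eta(1-\eta)\,(N-u_*')(u_*'-n)\,Q\big].
\end{aligned}$$
All three are positive definite. Put $\Gamma=(\Sigma+\Pi)/N$. In regime (G), $\Gamma=\mathbb E[\eta(1-\eta)u_*'Q]$, so $\Gamma$ is independent of $m$ in both regimes.

**Theorem 1.** *Assume (A1) and (A2). In either regime,*
$$\sqrt{m/N}\,(\hat w-w_*)\rightsquigarrow\mathcal N(0,H^{-1}\Gamma H^{-1}).$$
*In particular, for fixed slope bounds,*
$$\sqrt m\,(\hat w-w_*)\rightsquigarrow\mathcal N\big(0,\ H^{-1}\Sigma H^{-1}+H^{-1}\Pi H^{-1}\big). \tag{3}$$
*Moreover, with the minimum taken over the links feasible in (2) at $w_*$,*
$$\frac2N\Big(\min_uL(u,w_*)-L(\hat u,\hat w)\Big)\rightsquigarrow\zeta^\top H^{-1}\zeta,\qquad\zeta\sim\mathcal N(0,\Gamma). \tag{4}$$

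(Proof in Section 8.) The first term in (3) is the classical sandwich covariance. The second is the price of the slack.

▷ **The learned loss.** The next result explains where $\Pi$ comes from.

**Theorem 2.** *Assume (A1), (A2) and regime (F).*

*(a) For every compact interval $I\subset(z_-,z_+)$,*
$$\sup_{z,z'\in I}\Big|\int_z^{z'}(\hat u-u_*)\Big|=O_P(m^{-1/2}).$$

*(b) Let $\hat Z=\hat w^\top x$ for a fresh $x$. In probability, $\Pr[\hat u'(\hat Z)\in\{n,N\}\mid S]\to1$ and, for every interval $I$,*
$$\Pr[\hat u'(\hat Z)=N,\ \hat Z\in I\mid S]\to\mathbb E\Big[\frac{u_*'(Z)-n}{N-n}\,\mathbf 1_I(Z)\Big].$$

(Proof in Section 9.) Up to an additive constant, the canonical loss is thus learned at the parametric rate. Its curvature is correct only on average. A slope with values in $\{n,N\}$ and mean $u_*'$ has mean square
$$(n+N)u_*'-nN=u_*'^2+(N-u_*')(u_*'-n). \tag{5}$$
The matrix $H$ depends on the mean of the fitted slope, while the noise in the gradient depends on its mean square.

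Turning this observation into Theorem 1 takes a new argument. The link is refitted for every $w$, and the class of possible slopes does not even satisfy a uniform law of large numbers. We first compute the variance of the gradient at each single $w$, by conditioning on the scores and labels. Integration then bounds the variance of an increment of the profiled loss. Resampling shows that one linear term already exhausts this bound, so the remainder is negligible.

▷ **Transfer.** Consider a second domain with $m'$ independent examples, possibly in another dimension. Suppose it satisfies (A1) and has Bayes rule $u_*(v_*^\top x)$, where $v_*\neq0$ and $v_*^\top x\in(z_-,z_+)$ throughout its support. Over all linear classifiers, let $\hat v$ minimize the empirical canonical loss of $\hat u$, and let $v^\circ$ minimize that of $u_*$.

**Corollary 3.** *Under the assumptions of Theorem 2, as $m,m'\to\infty$,*
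$$\|\hat v-v^\circ\|=O_P(m^{-1/2})+o_P(m'^{-1/2}).$$

(Proof in Section 10.) When $m'=o(m)$, training with the learned loss is therefore equivalent, to first order, to training with the true one.

▷ **Matching mean operators.** The gradient step of the SLIsotron and the BregmanTron is proportional to a difference of mean operators. For a unit vector $w$, let $u_w$ minimize the square loss over $\mathcal U_{n,N}$, without range constraint, and put
$$D(w)=\frac1m\sum_i\big(u_w(w^\top x_i)-y_i\big)x_i.$$

**Theorem 4.** *Assume (A1) and (A2), with the square loss, in either regime. There are data-dependent unit vectors $\tilde w$ with $D(\tilde w)=o_P(m^{-1/2})$. Every such sequence satisfies*
$$\sqrt m\,(\tilde w-w_*)\rightsquigarrow\mathcal N(0,H_0^{-1}\Sigma_0H_0^{-1}),$$
*where $H_0=\mathbb E[u_*'Q]$ and $\Sigma_0=\mathbb E[\eta(1-\eta)Q]$.*

(Proof in Section 11.) This limit does not involve $n$ or $N$.

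## 5 Discussion

The matrix Cauchy–Schwarz inequality gives $H^{-1}\Sigma H^{-1}\succeq\mathcal I^{-1}$. Hence no loss in (1) makes $\hat w$ efficient. If $n=0$, then $\Sigma+\Pi\succeq(N/\max u_*')\,\Sigma$. With the standard sigmoid and $N=1$, the covariance is at least four times the efficiency bound. For the log loss we have $H=\Sigma=\mathcal I$, and (4) shows that Wilks' theorem fails: the likelihood ratio statistic tends to a weighted sum of $d-1$ independent $\chi_1^2$ variables, with all weights above one.

Alternating algorithms can be viewed as substitutes for the nonconvex problem (2), but their stationary points can be better than its solution. If $u_*$ is logistic, then $u_*'$ is proportional to $\eta(1-\eta)$ and the covariance in Theorem 4 equals $\mathcal I^{-1}$. Matching mean operators then strictly beats (2) for every loss in (1) and all bounds allowed by (A2). In regime (G), it wins by a factor of order $\sqrt N$ for every $u_*$.

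Regarding near-optimal pairs, Lemma 11 shows that the optimal links of all classifiers within $O(m^{-1/2})$ of $w_*$ share almost the same pattern of slopes. They resemble each other in a feature that Bayes rule does not have.

Our results need a well-specified model and a fixed dimension. They concern minimizers and approximate stationary points, and do not assert that an algorithm reaches them. The exponent $1/40$ has not been optimized.

## 6 Conclusion

When a link and a classifier are fitted by minimizing a proper loss, the slope bounds stay active on almost all of the data, even though the truth touches neither. The classifier pays an explicit price for this, which matching mean operators avoids. Finding the corresponding law in the agnostic setting remains open.

# Appendix

## 7 Factsheet

The positive constants $c,C$ may change from line to line. They depend on the distribution and the loss, and on $n,N$ in regime (F) only. The notation $\tilde O$ hides such constants and powers of $\log m$. An event is *overwhelming* if its probability is $1-O(m^{-k})$ for every $k$. The *variation* of a function or sequence means its total variation plus its supremum norm.

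▷ **Slices.** For a unit vector $w$, let $f_w$ be the density of $w^\top x$ and $[t_-,t_+]$ its range. By (A1), $f_w\le C$, and a subinterval of the range of length $\gamma$ has probability at least $c\gamma^d$. Also,
$$\Big|\frac d{dt}\log f_w(t)\Big|+\Big\|\frac d{dt}\mathbb E[x\mid w^\top x=t]\Big\|\le\frac C{\min(t-t_-,\,t_+-t)}. \tag{6}$$

To see this, let $F(t)$ be the integral of a positive Lipschitz function over the slice of $\mathcal X$ at level $t$. For $t<t'$, take the homothety of ratio $\lambda=(t-t_-)/(t'-t_-)$ centered at a point of $\mathcal X$ of level $t_-$. It maps the slice at $t'$ into the slice at $t$, and moves points by at most $2(1-\lambda)$. Thus
$$F(t)\ge\lambda^{d-1}(1-C(1-\lambda))F(t').$$
A center at level $t_+$ gives the reverse comparison. So $\log F$ is locally Lipschitz, with derivative bounded as in (6). Apply this to the density of $x$, and to the density multiplied by $2$ plus a coordinate of $x$.

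By dominated convergence, $f_w(t)$ and the conditional expectations of continuous functions of $x$ are jointly continuous in $(w,t)$ at interior levels.

▷ **Entropy.** Let $\mathcal G_B$ consist of the functions $x\mapsto b(w^\top x)$, where $\|w\|=1$ and $b$ has variation at most $B$. Its $L^2$ bracketing entropy at scale $\gamma$ is $O(B/\gamma)$. Indeed, bounded monotone functions have entropy $O(1/\gamma)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). For such a function $b$, moving $w$ by $\gamma^2$ is covered by the bracket $b(w^\top x\pm\gamma^2)$, which has size $O(\gamma)$.

In particular $\mathcal G_B$ is Donsker. Suppose that $f_p(x,y)$ is a uniformly Lipschitz function of $p(x)$ that vanishes when $p(x)=\eta(x)$. The bracketing maximal inequality (ibid., Lemma 3.4.2) gives, for $\delta\ge m^{-1/3}$,
$$\mathbb E\sup_{p\in\mathcal G_B,\ \|p-\eta\|_{L^2}\le\delta}|(P_m-P)f_p|\le C\sqrt{\delta/m}.$$
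Summing Markov's inequality over dyadic $\delta$ yields, for every $\gamma>0$,
$$\sup_{p\in\mathcal G_B}\big(|(P_m-P)f_p|-\gamma\|p-\eta\|_{L^2}^2\big)_+=O_P(m^{-2/3}). \tag{7}$$

▷ **Morrey's inequality.** If $F$ is Lipschitz on a ball $\mathcal B_r\subset\mathbb R^{d-1}$ of radius $r$, then on that ball
$$|F(\theta)-F(\theta')|\le Cr\Big(\frac{\|\theta-\theta'\|}r\Big)^{1/d}\Big(\frac1{|\mathcal B_r|}\int_{\mathcal B_r}\|\nabla F\|^d\Big)^{1/d}. \tag{8}$$

## 8 Proof of Theorem 1

### 8.1 Helper results

▷ **Removing the range constraint.** In regime (G), clipping a link to $[0,1]$ keeps it in $\mathcal U_{0,N}$ and improves every fitted value that it changes. So the range constraint can be dropped.

In regime (F), choose $\kappa>0$ with $2\kappa\le\eta\le1-2\kappa$. Consider a second problem, with no range constraint and with $\omega$ extended by constants outside $[\kappa,1-\kappa]$. Its optimal links take a value in $[0,1]$ somewhere on $[-1,1]$, since otherwise a shift would improve them.

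In both problems, after clipping in the first, the solutions therefore lie in a compact set of pairs, with the uniform norm on $[-1,1]$ for links. They do at least as well on $S$ as $(u_*,w_*)$. The loss is nonnegative and continuous into $[0,\infty]$, and the population minimizers are the pairs representing $\eta$. By Wald's theorem (van der Vaart, 1998, Theorem 5.14), the solutions of both problems converge to $\eta$ uniformly on $\mathcal X$, in probability.

With probability tending to one, their fitted values thus lie in $[\kappa,1-\kappa]$, where the two objectives differ by a constant. Then $(\hat u,\hat w)$ solves the second problem. The same argument applies with $w$ held at $w_*$.

From now on there is no range constraint, $\omega$ is Lipschitz on $\mathbb R$, and $c\le\omega\le C$. Every fitted link is nondecreasing and bounded by $C$ on $[-2,2]$. Let $\psi'=\omega$, $\eta_i=\eta(x_i)$ and $\varepsilon_i=y_i-\eta_i$. Using (1) for real first arguments, we have $c(p-q)^2\le\ell(q,p)\le C(p-q)^2$ and
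$$\ell(y_i,p)-\ell(y_i,q)=\ell(\eta_i,p)-\ell(\eta_i,q)-\varepsilon_i(\psi(p)-\psi(q)). \tag{9}$$

**Lemma 5.** *For nondecreasing $u$ and unit $w$, the function $p(x)=u(w^\top x)$ satisfies $\|p-\eta\|_{L^2}\ge c\|w-w_*\|$. Consequently $\|\hat w-w_*\|=O_P(m^{-1/3})$.*

*Proof.* Along the unit direction of $w_*-w$, the score $w^\top x$ decreases, while $Z$ increases at rate $\|w-w_*\|/2$. So $\eta-p$ increases at rate at least $c\|w-w_*\|$. Integrating over a ball inside $\mathcal X$ proves the first claim.

For the second, apply (7) to $f_p=\ell(y,p)-\ell(y,\eta)$. We have $Pf_p\ge c\|p-\eta\|^2_{L^2}$, and $P_mf_p\le0$ at the minimizer. ∎

▷ **Coordinates and optimality conditions.** Put $\rho=m^{-1/3}\log m$. For $\theta\in w_*^\perp$ with $\|\theta\|\le\rho$, let
$$w_\theta=\theta+\sqrt{1-\|\theta\|^2}\,w_*,\qquad T=w_\theta^\top x,\qquad M(\theta)=\min_uL(u,w_\theta).$$
Then $|T-Z|\le2\|\theta\|$. The gradient $\dot T=\nabla_\theta T$ is linear in $x$ and equals $V+O(\|\theta\|)$. By Lemma 5, with probability tending to one, $\hat w=w_{\hat\theta}$ for a minimizer $\hat\theta$ of $M$ in this ball.

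Let $u$ be an optimal link at $\theta$. Sort the examples by $T_i$, and define
$$p_i=u(T_i),\qquad e_i=p_i-u_*(T_i),\qquad r_i=\omega(p_i)(p_i-y_i),$$
$$R_i=\sum_{j\le i}r_j,\qquad R(t)=\sum_{T_j\le t}r_j.$$
Write $p_{i+1}-p_i=s_i(T_{i+1}-T_i)$ with $s_i\in[n,N]$. The derivative of the objective in $p_1$ is $R_m$, which must vanish. Its derivative in $s_i$ is then $-(T_{i+1}-T_i)R_i$. Hence
$$R_0=R_m=0,\qquad R_i>0\Rightarrow s_i=N,\qquad R_i<0\Rightarrow s_i=n. \tag{10}$$
At a tie $s_i$ is arbitrary, and we choose it to satisfy (10). These conditions hold for every unit classifier.

An *order* is a sorting of the examples by some linear score, with ties broken by index. A *run* is a set of consecutive examples in an order. Put
$$K=m^{4/15},\qquad\xi_i=-\omega(\eta_i)\varepsilon_i.$$

**Lemma 6.** *The following hold simultaneously on an overwhelming event $\mathcal E$.*

1. *Every intersection $A$ of two halfspaces contains $mP(A)+\tilde O(1+\sqrt{mP(A)})$ examples.*
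2. *The sums of $\varepsilon_i$ and of $\xi_i$ over a run, or over such a set $A$, are $\tilde O(\sqrt J)$, where $J$ is the number of terms.*
3. *In a run of length $J$, at most $\tilde O(K\sqrt J)$ partial sums of the $\xi_i$ have absolute value at most $K\log m$.*
4. *For every unit $w$, the sequence $\mathbb E[x\mid w^\top x=w^\top x_i]$, in the order of $w$, has variation $\tilde O(1)$.*
5. *If a sequence $b$ has variation $O(1)$ in some order, then $|\sum_i\varepsilon_ib_i|=\tilde O\big((\sum_i|b_i|)^{1/2}\big)$.*

*Proof.* Item 1 is the relative Vapnik–Chervonenkis inequality. Now condition on the $x_i$. There are polynomially many orders, runs and traces of sets $A$. Hoeffding's inequality and a union bound give item 2.

The $\xi_i$ are independent and bounded, with variances at least $c$. By the Berry–Esseen theorem, a sum of $j$ of them lies in a given interval of length $2K\log m$ with probability at most $CK\log m/\sqrt j$. From any time and position, the expected number of further visits counted in item 3 is thus at most $B=CK\sqrt J\log m$. By Markov's inequality and the strong Markov property, more than $k\lceil2B\rceil$ visits occur with probability at most $2^{-k}$. Take $k=\lceil\log^2m\rceil$ and a union bound.

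With overwhelming probability, all $x_i$ are at distance at least $e^{-\log^2m}$ from the boundary of $\mathcal X$. Integrating (6) gives item 4.

For item 5 and $s>0$, let $\{i:b_i>s\}$ consist of $k(s)$ runs of total size $J(s)$. By item 2, the sum of $\varepsilon_i$ over this set is $\tilde O(\sqrt{k(s)J(s)})$. We have $\int_0^\infty k=O(1)$ and $\int_0^\infty J\le\sum|b_i|$. Integrate in $s$ and use Cauchy–Schwarz. Treat the negative part of $b$ in the same way. ∎

Let $I_\theta$ be the interval between the quantiles of $T$ of levels $m^{-1/10}$ and $1-m^{-1/10}$. Its endpoints tend to $z_\pm$.

**Lemma 7.** *On $\mathcal E$, uniformly over $\|\theta\|\le\rho$ and optimal links $u$:*

*(a) $\sum e_i^2=\tilde O(m^{1/3})$ and $\sum|e_i|=\tilde O(m^{2/3})$.*

*(b) $\sup_{I_\theta}|u-u_*|=o(1)$. In regime (F), also $\max_i|e_i|=o(1)$.*

*(c) $\max_i|R_i|=\tilde O(m^{4/9})$.*

*Proof.* (a) Compare $u$ with $u_*$ at $w_\theta$. By (9) and Lemma 6(5),
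$$c\sum e_i^2\le Cm\rho^2+\tilde O\Big(\big(\textstyle\sum|e_i|\big)^{1/2}\Big).$$
Both claims follow from $\sum|e_i|\le(m\sum e_i^2)^{1/2}$.

(b) Fix $\gamma>0$ and suppose $u(t)\le u_*(t)-\gamma$ for some $t\in I_\theta$. By monotonicity, $u\le u_*-\gamma/2$ on $[t-c\gamma,t]$. This interval has probability at least $\min(m^{-1/10},c\gamma^d)$. For large $m$, Lemma 6(1) then contradicts (a). The other sign is symmetric. In regime (F), the fixed Lipschitz bound extends the conclusion to the whole range.

(c) Consider a maximal run on which $R_i>0$. By (10), $u-u_*$ increases there at rate at least $c$. Its examples with $|e_i|\le m^{-2/9}$ therefore lie in a slab of width $Cm^{-2/9}$, and number $\tilde O(m^{7/9})$. By (a), so do its other examples. The run thus has length $J=\tilde O(m^{7/9})$.

Write
$$r_i=\omega(p_i)e_i-\omega(p_i)\varepsilon_i+O(\rho).$$
By Lemma 6(5), partial sums of the last two terms along the run are $\tilde O(\sqrt J+J\rho)=\tilde O(m^{4/9})$. Since $e_i$ increases, partial sums of the first term decrease and then increase. They are therefore at most the larger of zero and their final value. That final value is $\tilde O(m^{4/9})$, because $R_i=O(1)$ at both ends of the run. This bounds $R_i$ on the run. Negative runs are symmetric. ∎

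By (b), the measure $\mathbf 1_{I_\theta}\,du$ converges weakly to $\mathbf 1_{[z_-,z_+]}u_*'\,dt$. Suppose the functions $k_m$ are uniformly bounded and, for almost every $t\in(z_-,z_+)$, $k_m(t_m)\to k(t)$ whenever $t_m\to t$. Then on $\mathcal E$,
$$\int_{I_\theta}k_m\,du\to\int_{z_-}^{z_+}k\,u_*'\,dt. \tag{11}$$

▷ **Chattering.** Divide the range of $T$ into $\lceil m^{12/25}\rceil$ intervals of equal probability, called *cells*. Each has length at least $cm^{-12/25}$. On $\mathcal E$, each contains $(1+o(1))m^{13/25}$ examples.

A cell is *pure* if $|R(t)|\ge K$ throughout it. The jumps of $R$ are $\tilde O(1)$. So on any union of adjacent pure cells, $R$ has constant sign and $u'$ is identically $n$ or identically $N$.

**Lemma 8.** *On $\mathcal E$, uniformly over $\|\theta\|\le\rho$ and optimal links, the impure cells contain $\tilde O(m^{29/30})$ examples and have total probability $\tilde O(m^{-1/30})=o(1/N)$.*

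*Proof.* Put $a_i=|e_i|+\rho$. Then $r_i=\xi_i+O(a_i)$ and $\sum a_i=\tilde O(m^{2/3})$.

Split the order greedily into $q=\tilde O(m^{2/3}/K)$ runs, each with $\sum a_i\le K$. If two indices in one run have $|R_i|\le CK$, the sum of the $\xi_i$ between them is $O(K)$. Apply Lemma 6(3) from the first such index in each run. With $J_1,\dots,J_q$ the lengths of the runs, we get
$$\#\{i:|R_i|\le CK\}\le\sum_{k=1}^q\tilde O(K\sqrt{J_k})\le\tilde O(K\sqrt{qm})=\tilde O(m^{29/30}). \tag{12}$$

At most $\tilde O(m^{2/5})$ cells have $\sum a_i>K$, and they contain $\tilde O(m^{23/25})$ examples. On any other cell, $R$ oscillates by at most $\tilde O(m^{13/50})+O(K)=O(K)$. If such a cell is impure, all its examples are counted in (12). The bound on the probability follows from the number of examples per cell. ∎

▷ **The gradient.** In Lemmas 9, 10 and 12, $\theta$ is deterministic, so there are almost surely no ties. We select the optimal link as a fixed measurable function of $(T_i,y_i)_{i\le m}$. Let $\mathcal F_\theta$ be the $\sigma$-field generated by these pairs. Define
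$$\phi(R)=\max(nR,NR),\qquad\sigma_i=\int_0^1\phi'(R_{i-1}+sr_i)\,ds\in[n,N],$$
$$g_i=\sigma_ir_i=\phi(R_i)-\phi(R_{i-1}),\qquad G(\theta)=\sum_ig_i\dot T_i,$$
with $\phi'(0)=n$. Inside a pure cell, $\sigma_i$ is the slope of $u$.

The function $M$ is Lipschitz. At a point without ties, holding $p_1,s_1,\dots,s_{m-1}$ fixed gives a smooth local upper bound on $M$ that touches it at that point. By (10), the gradient of this bound is
$$-\sum_{i<m}s_iR_i(\dot T_{i+1}-\dot T_i)=-\sum_{i<m}\phi(R_i)(\dot T_{i+1}-\dot T_i)=G(\theta).$$
Any two-sided directional derivative of $M$ at that point must agree with it. By Fubini's theorem, almost surely $\nabla M=G$ almost everywhere, and for each fixed $\theta$, almost surely
$$M(\theta)-M(0)=\int_0^1\theta^\top G(s\theta)\,ds. \tag{13}$$

**Lemma 9.** *On $\mathcal E$, $\sum\sigma_i\le Cm$ and $\sum\sigma_i|e_i|=o(m)$. Let $h_m$ be deterministic and uniformly bounded, with $h_m(t_m,y)\to h(t,y)$ whenever $t_m\to t\in(z_-,z_+)$. Along any sequence with $\|\theta\|\le\rho$, with overwhelming probability,*
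$$\frac1m\sum_i\sigma_ih_m(T_i,y_i)=\mathbb E[u_*'\,h(Z,y)]+o(1),$$
$$\frac1{mN}\sum_i\sigma_i^2h_m(T_i,y_i)=\frac1N\,\mathbb E\big[((n+N)u_*'-nN)\,h(Z,y)\big]+o(1).$$

*Proof.* By Lemma 8 and the definition of $I_\theta$, the examples in impure cells or outside $I_\theta$ number $o(m/N)$. They contribute $o(m)$ to $\sum\sigma_i$ and $o(mN)$ to $\sum\sigma_i^2$.

A pure cell contributes to $\sum\sigma_i$ at most $Cm$ times the increase of $u$ on it. Hence $\sum\sigma_i\le Cm$. Lemma 7(b) then gives $\sum\sigma_i|e_i|=o(m)$.

By Bernstein's inequality, with overwhelming probability the sum of $h_m(T_i,y_i)$ over each cell is within $o(m^{13/25})$ of its expectation. As $\sigma_i$ is constant on pure cells,
$$\frac1m\sum_i\sigma_ih_m(T_i,y_i)=\int_{I_\theta}\mathbb E[h_m(t,y)\mid T=t]\,f_{w_\theta}(t)\,du(t)+o(1).$$
Now (11) gives the first limit. The second follows from the first, from the identity $\sigma_i^2=(n+N)\sigma_i-nN$ on pure cells, and from Hoeffding's inequality. ∎

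Split the gradient as $G=\bar G+G^\circ$, where $\bar G(\theta)=\mathbb E[G(\theta)\mid\mathcal F_\theta]$.

**Lemma 10.** *The following estimates are uniform over deterministic $\|\theta\|\le\rho$.*

*(a) For each fixed $k\ge2$, $\|G^\circ(\theta)\|_{L^k}=O(\sqrt{mN})$. Also $\mathbb E[G^\circ G^{\circ\top}]=mN(\Gamma+o(1))$, and $G^\circ(0)/\sqrt{mN}\rightsquigarrow\mathcal N(0,\Gamma)$.*

*(b) For each $\gamma>0$, with overwhelming probability,*
$$\|\bar G(\theta)-mH\theta\|\le\gamma\big(m\|\theta\|+\sqrt{mN}\big).$$

*Proof.* It suffices to argue along an arbitrary sequence of $\theta$. All quantities are bounded by a polynomial in $m$, so the complements of overwhelming events do not affect moments. Write $Q_\theta(t)=\operatorname{Cov}(V\mid T=t)$.

(a) Given $\mathcal F_\theta$, the $g_i$ are fixed and the $x_i$ are independent. Thus $G^\circ$ is a sum of independent centered terms bounded by $C\sigma_i$. On $\mathcal E$ we have $\sum\sigma_i^2\le CmN$, so Hoeffding's inequality gives the moment bounds.

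Given $T$, conditioning on $y$ reweights the law of $x$ by $1+O(\|\theta\|)$. The conditional covariance of $G^\circ$ is therefore
$$\sum_i\sigma_i^2r_i^2\big(Q_\theta(T_i)+O(\|\theta\|)\big).$$
By Lemma 9, replacing $p_i$ with $u_*(T_i)$ in $r_i$ costs $o(mN)$. Apply the same lemma to $h_m=\omega(u_*)^2(u_*-y)^2Q_\theta$, and use (5). The conditional covariance is $mN(\Gamma+o(1))$ with overwhelming probability. The summands are $O(N)=o(\sqrt{mN})$, so Lindeberg's theorem applies conditionally.

(b) With $\bar u=\mathbb E[\eta\mid T]=u_*(T)+O(\|\theta\|)$, Bayes' formula gives
$$\mathbb E[\dot T\mid T,y]=\mathbb E[\dot T\mid T]+\frac{y-\bar u}{\bar u(1-\bar u)}\operatorname{Cov}(\dot T,\eta\mid T).$$
For the first term, use $g_i=\phi(R_i)-\phi(R_{i-1})$ and sum by parts. By Lemmas 6(4) and 7(c), it contributes $\tilde O(Nm^{4/9})=o(\sqrt{mN})$ to $\bar G$.

Since $Z=T-\theta^\top V+O(\|\theta\|^2)$, we have, uniformly in $T$,
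$$\operatorname{Cov}(V,\eta\mid T)=-u_*'(T)Q_\theta(T)\theta+o(\|\theta\|). \tag{14}$$
The same holds with $\dot T$ in place of $V$. The second term therefore contributes $\sum_i\sigma_ih_m(T_i,y_i)\theta+o(m\|\theta\|)$, where now
$$h_m=\frac{\omega(u_*)(y-u_*)^2}{u_*(1-u_*)}\,u_*'\,Q_\theta.$$
By Lemma 9, this contribution is $mH\theta+o(m\|\theta\|)$. ∎

▷ **Stability of the slopes.** Let $u_0$ be the selected optimal link at $\theta=0$. A superscript $0$ marks the quantities attached to it.

**Lemma 11.** *On $\mathcal E$, if $\|\theta\|=O(\sqrt{N/m})$ and $u$ is optimal at $\theta$, then*
$$\int_{\{|R^0|\ge K\}}|u'-u_0'|\,dt=\tilde O\big((mN)^{1/4}/K\big)=\tilde O(m^{-1/96}).$$

*Proof.* Let $v$ be $u$ or $u_0$. Since $|v(T_i)-v(Z_i)|\le2N\|\theta\|$, Lemma 7(a) shows that both $\sum(v(T_i)-\eta_i)^2$ and $\sum(v(Z_i)-\eta_i)^2$ are $\tilde O(m^{1/3})$. By (9),
$$L(v,w_\theta)-L(v,w_*)=\tilde O(N\|\theta\|m^{2/3})-\int\sum_i\varepsilon_i\big(\mathbf 1_{T_i>t}-\mathbf 1_{Z_i>t}\big)\,d(\psi\circ v)(t).$$
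The inner sum involves only examples with $|Z_i-t|\le2\|\theta\|$. By items 1 and 2 of Lemma 6, it is $\tilde O((mN)^{1/4})$. The measure has mass $O(1)$ on $[-1,1]$, and the first term is of smaller order. Since $L(u,w_\theta)\le L(u_0,w_\theta)$, we obtain
$$L(u,w_*)-L(u_0,w_*)\le\tilde O((mN)^{1/4}). \tag{15}$$

For a lower bound, put $q_i=u(Z_i)$ and $b_i=\int_{p_i^0}^{q_i}(\omega(s)-\omega(p_i^0))\,ds$. By (1), the left side of (15) equals
$$\sum_ir_i^0(q_i-p_i^0)+\sum_i\big(\ell(p_i^0,q_i)+e_i^0b_i\big)-\sum_i\varepsilon_ib_i.$$
By summation by parts and (10), the first sum is
$$-\int R^0(u'-u_0')\,dt=\int|R^0|\,|u'-u_0'|\,dt.$$
The second sum is nonnegative for large $m$. Indeed, $b_i=0$ in regime (G), while in regime (F) we have $|b_i|\le C(q_i-p_i^0)^2$ and $\max|e_i^0|=o(1)$.

Finally, $b$ has variation $O(1)$ in the order of $Z$, and $\sum|b_i|=\tilde O(m^{1/3})$. By Lemma 6(5), the third sum is $\tilde O(m^{1/6})$. Combining these facts with (15) proves the lemma. ∎

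### 8.2 Proof of Theorem 1

The key step is the following expansion.

**Lemma 12.** *Fix $\tau\in w_*^\perp$ and let $\theta=\tau\sqrt{N/m}$. Then*
$$\Big\|M(\theta)-M(0)-\theta^\top G^\circ(0)-\tfrac m2\theta^\top H\theta\Big\|_{L^2}=o(N).$$

*Proof.* Assume $\tau\ne0$, and put
$$\Xi=\int_0^1\theta^\top G^\circ(s\theta)\,ds,\qquad\Xi_0=\theta^\top G^\circ(0).$$
By (13) and Lemma 10(b),
$$M(\theta)-M(0)=\Xi+\tfrac m2\theta^\top H\theta+o_{L^2}(N). \tag{16}$$
We must show that $\mathbb E(\Xi-\Xi_0)^2=o(N^2)$.

**Step 1: an upper bound.** By Lemma 10(a), each $\theta^\top G^\circ(s\theta)$ has second moment $N^2(\tau^\top\Gamma\tau+o(1))$, uniformly in $s$. Jensen's inequality gives
$$\mathbb E\,\Xi^2\le\mathbb E\,\Xi_0^2+o(N^2).$$
So it is enough to prove $\mathbb E[\Xi\,\Xi_0]=\mathbb E\,\Xi_0^2+o(N^2)$. Now $M(0)$ is $\mathcal F_0$-measurable and $\mathbb E[\Xi_0\mid\mathcal F_0]=0$. By (16), the claim reduces to
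$$\mathbb E[M(\theta)\,\Xi_0]=\mathbb E\,\Xi_0^2+o(N^2). \tag{17}$$

**Step 2: resampling.** We return to the original indexing of the examples. By (A2), $V$ and $y$ are independent given $Z$, so
$$\Xi_0=\sum_jg_j^0\,\theta^\top\big(V_j-\mathbb E[V_j\mid Z_j]\big).$$
Replace $V_j$ by a fresh draw $V_j'$ from its law given $Z_j$. This leaves every $g_i^0$ unchanged. Let $M^{(j)}$, $u^{(j)}$ and $T_j'$ be the resulting minimum, optimal link and score at $\theta$. Let $u$ be the original optimal link at $\theta$, and put $\Delta_j=T_j-T_j'=\theta^\top(V_j-V_j')$. By exchangeability and conditional independence,
$$\mathbb E[M(\theta)\,\Xi_0]=\frac12\sum_j\mathbb E\big[g_j^0\Delta_j(M(\theta)-M^{(j)})\big],\qquad\mathbb E\,\Xi_0^2=\frac12\sum_j\mathbb E(g_j^0\Delta_j)^2. \tag{18}$$

Evaluating each optimal link on the other sample gives
$$\ell(y_j,u(T_j))-\ell(y_j,u(T_j'))\le M(\theta)-M^{(j)}\le\ell(y_j,u^{(j)}(T_j))-\ell(y_j,u^{(j)}(T_j')).$$
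Both scores lie in $A_j=[Z_j-2\|\theta\|,Z_j+2\|\theta\|]$. Hence
$$|M(\theta)-M^{(j)}-g_j^0\Delta_j|\le E_j(u)+E_j(u^{(j)}),$$
where
$$E_j(v)=\int_{A_j}\Big|\frac d{dt}\ell(y_j,v(t))-g_j^0\Big|\,dt.$$
The two error terms have the same law, and $|g_j^0\Delta_j|\le CN\|\theta\|$. Subtracting the identities in (18) therefore gives
$$\big|\mathbb E[M(\theta)\,\Xi_0]-\mathbb E\,\Xi_0^2\big|\le CN\|\theta\|\ \mathbb E\sum_jE_j(u). \tag{19}$$

**Step 3: the error terms.** Work on $\mathcal E$. Call $j$ *regular* if $A_j\subset I_0\cap I_\theta$ and $A_j$ meets only cells that are pure for $u_0$.

Since $\|\theta\|=O(m^{-39/80})$, the cells are longer than $A_j$. The endpoints of $I_0$ and $I_\theta$ differ by at most $2\|\theta\|$. So by Lemma 8 there are $\tilde O(m^{29/30})$ irregular indices. Each has $E_j(u)\le CN\|\theta\|$, and together they contribute $o(m\|\theta\|)$.

For regular $j$, the slope $u_0'$ equals $\sigma_j^0$ throughout $A_j$. By Lemma 7(b), $u(t)-u_0(Z_j)=o(1)$ there. Thus
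$$E_j(u)\le C\int_{A_j}|u'-u_0'|\,dt+o(1)\,\sigma_j^0\|\theta\|.$$
Each $t$ belongs to $\tilde O(m\|\theta\|)$ of the intervals $A_j$. By Lemma 11, the first terms sum to $o(m\|\theta\|)$. By Lemma 9, so do the second terms.

The right side of (19) is therefore $o(Nm\|\theta\|^2)=o(N^2)$, which proves (17). ∎

We can now finish the proof. Let $F(\theta)=M(\theta)-M(0)-\frac m2\theta^\top H\theta$. By Lemma 10, for any fixed $\gamma\in(0,1)$ and large $m$, we have almost everywhere
$$\|\nabla F(\theta)\|\le\gamma m\|\theta\|+\Omega(\theta),\qquad\text{where}\quad\sup_{\|\theta\|\le\rho}\|\Omega(\theta)\|_{L^d}\le C\sqrt{mN}.$$
By (8) and Fubini's theorem, for $r\le\rho$,
$$\sup_{\|\theta\|\le r}|F(\theta)|\le C\gamma mr^2+r\,\Omega_r,\qquad\text{where}\quad\mathbb E\,\Omega_r\le C\sqrt{mN}.$$

If $r/2<\|\hat\theta\|\le r$, then $M(\hat\theta)\le M(0)$ forces $|F(\hat\theta)|\ge cmr^2$. For small enough $\gamma$, this event has probability at most $C\sqrt{N/m}/r$. Summing over dyadic $r$ shows that $\hat\theta=O_P(\sqrt{N/m})$.

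Inequality (8) also shows that the Hölder norm of $\tau\mapsto F(\tau\sqrt{N/m})/N$ on any fixed ball is bounded in probability. So the expansion of Lemma 12 holds uniformly on compact sets:
$$\frac{M(\tau\sqrt{N/m})-M(0)}N=\tau^\top\zeta_m+\frac12\tau^\top H\tau+o_P(1),\qquad\zeta_m=\frac{G^\circ(0)}{\sqrt{mN}}.$$
Since $H$ is positive definite,
$$\sqrt{m/N}\,\hat\theta=-H^{-1}\zeta_m+o_P(1),\qquad\frac2N\big(M(0)-M(\hat\theta)\big)=\zeta_m^\top H^{-1}\zeta_m+o_P(1).$$
The theorem follows from Lemma 10(a) and $\hat w-w_*=\hat\theta+O(\|\hat\theta\|^2)$. ∎

## 9 Proof of Theorem 2

Lemmas 7 and 8 hold simultaneously for all $\|\theta\|\le\rho$, so they apply at $\hat\theta$.

(a) For $z\le z'$ in $I$, let $h=\mathbf 1_{[z,z']}/f_{\hat w}$. By the facts on slices, $h$ has variation $O(1)$, and so does the sequence $h(T_i)/\omega(p_i)$. Summation by parts and Lemma 7(c) give
$$\sum_i(p_i-y_i)h(T_i)=\sum_ir_i\,\frac{h(T_i)}{\omega(p_i)}=\tilde O(m^{4/9}).$$
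The functions $(\hat u(T)-y)h(T)$ lie in a fixed Donsker class. Their population means are therefore $O_P(m^{-1/2})$, uniformly in $z,z'$. These means equal $\int_z^{z'}(\hat u-u_*)+O(\|\hat\theta\|)$, and Theorem 1 bounds the last term.

(b) The first claim follows from Lemma 8. Outside a set of probability $o(1)$, we thus have
$$\mathbf 1\{\hat u'=N\}=\frac{\hat u'-n}{N-n}.$$
Apply (11) with $k_m=\mathbf 1_If_{\hat w}$. ∎

## 10 Proof of Corollary 3

Choose a closed ball $\mathcal B$ around $v_*$ that excludes $0$, such that all scores $v^\top x$ with $v\in\mathcal B$ lie in a compact interval $I\subset(z_-,z_+)$. With probability tending to one, the average canonical loss of $u_*$ is $c$-strongly convex on $\mathcal B$. Its gradient at $v_*$ tends to zero, so $v^\circ\to v_*$ in probability.

In this proof $P$ and $P_{m'}$ refer to the second domain. The gradients of the two objectives differ by
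$$\Delta(v)=P_{m'}\big[(\hat u-u_*)(v^\top x)\,x\big].$$
The integrands lie in a Donsker class and tend to zero uniformly, by Lemma 7(b). Replacing $P_{m'}$ by $P$ therefore costs $o_P(m'^{-1/2})$, uniformly on $\mathcal B$.

Let $\Phi$ be a primitive of $\hat u-u_*$ that vanishes at a point of $I$. Then $(\hat u-u_*)(v^\top x)$ is the derivative of $x\mapsto\Phi(v^\top x)$ along $v/\|v\|^2$. By (A1) and the divergence theorem, the population term is at most $C\sup_I|\Phi|$. This is $O_P(m^{-1/2})$ by Theorem 2(a).

Finally, on the sphere of radius $C\sup_{\mathcal B}\|\Delta\|$ around $v^\circ$, the gradient of the learned objective points strictly outward. That objective is convex, so its minimizers exist and lie inside the sphere. ∎

## 11 Proof of Theorem 4

Here $r_i=p_i-y_i$. We first localize $\tilde w$, using the argument of Kakade et al. (2011).

Let $p(x)=u_{\tilde w}(\tilde w^\top x)$ and $h(t)=u_*^{-1}(u_{\tilde w}(t))-t$. By (10), $h'\ge0$ where $R>0$ and $h'\le0$ where $R<0$. Summation by parts gives $\sum_ir_ih(\tilde w^\top x_i)\le0$. So the function $f_p=(p-y)(u_*^{-1}(p)-Z)$ satisfies
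$$P_mf_p\le(\tilde w-w_*)^\top D(\tilde w),\qquad Pf_p\ge c\|p-\eta\|_{L^2}^2.$$
By (7) and the first claim of Lemma 5, $\|\tilde w-w_*\|=O_P(m^{-1/3})$.

Next we expand $D(w_\theta)$, uniformly over $\|\theta\|\le\rho$. Put $\mu_\theta(t)=\mathbb E[V\mid T=t]$. By Lemmas 6(4) and 7(c), both $\sum r_i\mu_\theta(T_i)$ and $\sum r_iT_i$ are $\tilde O(m^{4/9})$ on $\mathcal E$.

By (6), $\mu_\theta$ has variation $O(\log(1/\gamma))$ outside two end intervals of length $\gamma^2$. The bounded class $\{\mu_\theta(T)\}$ thus has bracketing entropy $O(\gamma^{-1}\log(1/\gamma))$. Hence the functions
$$(u_{w_\theta}(T)-y)(V-\mu_\theta(T))$$
lie in a Donsker class. By Lemma 7(b) and the continuity of slices, they converge in $L^2$ to $(\eta-y)(V-\mu_0(Z))$. By (14), their means are
$$-\mathbb E\operatorname{Cov}(V,\eta\mid T)=H_0\theta+o(\|\theta\|).$$
Asymptotic equicontinuity now gives
$$\frac1m\sum_ir_iV_i=H_0\theta-\nu_m+o(\|\theta\|)+o_P(m^{-1/2}),\qquad\nu_m=\frac1m\sum_i\varepsilon_i(V_i-\mu_0(Z_i)). \tag{20}$$

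The left side of (20) is the projection of $D(w_\theta)$ on $w_*^\perp$. We also have $w_\theta^\top D(w_\theta)=m^{-1}\sum r_iT_i=o_P(m^{-1/2})$. Therefore $D(w_\theta)=o_P(m^{-1/2})$ if and only if
$$\theta=H_0^{-1}\nu_m+o_P(m^{-1/2}).$$
This proves existence. Since $\sqrt m\,\nu_m\rightsquigarrow\mathcal N(0,\Sigma_0)$, it also gives the limit law. ∎
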